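# The Projection Dimension Needed for Solving Heterogeneous Box-Constrained Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods restrict a quadratic programming (QP) problem with $N$ variables to a $K$-dimensional subspace and return the best feasible point in it. We determine how large $K$ must be for box-constrained convex QPs whose instance-dependent objective and constraints involve the variables through $r$ linear forms. For every fixed accuracy, the answer is $K=\exp(\tilde\Theta(\sqrt r))$. We construct one projection of this size that gives an exactly feasible solution with small relative error on every instance of the family. Its size does not depend on $N$, on the number of constraints, or on conditioning, and adding a fixed diagonal Hessian costs only a logarithmic factor. A lower bound matches the exponent up to logarithms, whereas convex combinations of stored solutions and aggregation of variables need $\exp(\Omega(r))$ dimensions. We also obtain the order of $\log K$ for arbitrary Hessians when the solutions lie near an $r$-dimensional subspace. As a consequence, a shared projection can need $N^{1-o(1)}$ dimensions even when the solutions are nearly $N^{o(1)}$-dimensional and an instance-specific generator needs only one.

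## 1 Introduction

Large QPs are solved repeatedly in finance, control and machine learning, often with only part of the data changing between instances. A solver-independent way to shrink them is to substitute $x=Py$, where $P$ has $K\ll N$ columns. The matrix $P$ may be random [5], learned and shared across instances [2, 4], or generated for each instance by a neural network [1, 3]. Since the constraints are kept in the reduced problem, the recovered solution is exactly feasible.

Iwata and Futami [1] generate $P$ with a graph neural network (GNN). They report that a fixed $K$ works across problem sizes, and that shared projections, including those from principal component analysis (PCA), do much worse. Their theory, like that of [2, 4], compares training and test performance. It leaves open whether a good projection of a given dimension exists.

This question depends on what is known when $P$ is chosen. A generator that can solve the instance needs $K=1$. Further columns let the solver respond to whatever the generator has not resolved. For a shared projection, this is all the variation between instances. For a GNN, it includes the data outside the receptive field. We therefore ask how many columns are needed when the unresolved part interacts with the variables through $r$ linear forms. Without bounds on the variables, $r$ columns suffice. With bounds, exact optimality can require $N$ columns already for $r=2$, and covering arguments give approximate optimality with $\exp(O(r))$ columns. We show that the true growth is exponential in $\sqrt r$.

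This paper makes four contributions. 1) We construct a projection of dimension $\exp(\tilde O(\sqrt r/\varepsilon))$ with relative error $\varepsilon$ on every instance. 2) We prove that $\exp(\Omega(\sqrt r))$ dimensions are needed to retain any constant fraction of the optimal value, and that standard restricted forms of projection need $\exp(\Omega(r))$. 3) We give an almost maximal separation between shared and GNN-generated projections, and show that it disappears when the costs lie outside the receptive field. 4) For arbitrary Hessians, we determine how the feasible projection dimension grows with the PCA dimension of the solutions.

## 2 Related work

Sakaue and Oki [2] introduced data-driven projections for linear programs, with PCA-based and gradient-based training. Instance-specific generators appear in [3, 1], and pseudo-dimension bounds for QPs in [4]. These works bound the estimation error, while we study the approximation error.

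Other work identifies structure that permits reduction. A random subspace preserves the value of a linear program once its dimension reaches the rank of the constraint matrix [6]. Box constraints make that rank $N$. Exact compression is governed by the span of the differences between attainable optimal solutions [7, 8]. In our setting this span is generically $\mathbb R^N$ even for $r=2$: as a linear cost rotates, the optimal vertex changes one coordinate at a time.

In convex geometry, a symmetric body in $\mathbb R^r$ can be approximated by a polytope with $\exp(O(r\log(1/\varepsilon)))$ vertices [9, 10]. Storing a solution for each vertex gives the best previous $N$-independent bound that we know for our problem. Approximation by subspaces under a constraint is studied as relative or constrained width [11, 12], and can be much harder than unconstrained approximation. Our $\ell_1$-ball example is close to examples in [12]. The square-root law for boxes is, to our knowledge, new.

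Our proofs adapt several known ideas. The estimator in Section 3.2 is a polynomial version of the dyadic quantum mean estimators of Heinrich [13] and Montanaro [14], in the spirit of the polynomial method [15]. A square-root bound for quantum communication in terms of approximate rank appears in [16]. It concerns entrywise approximation with a margin, which is not available here. Our change of density is a variant of Lewis weights [17]. The lower bound uses a dual polynomial as in [18, 19], and the last step of Theorem 4.7 follows the rank reduction in [20]. No quantum computation is involved.

## 3 Proposed Method

Throughout, $C,C_0,C_1$ are absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{clip}$ is projection onto $[-1,1]$, applied coordinatewise.

### 3.1 Problem Formulation

Fix $B\in\mathbb R^{r\times N}$ with columns $B_1,\dots,B_N$, and $D=\operatorname{diag}(d_1,\dots,d_N)\succeq0$. Write $\mathcal X=[-1,1]^N$ and $\varphi(x)=\frac12x^\top Dx$. The family $\Pi(B,D)$ consists of all QPs

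$$
\min_{x\in\mathcal X}\ \varphi(x)+\tfrac12(Bx)^\top Q_0(Bx)+c_0^\top Bx\quad\text{s.t.}\quad A_0Bx\le b_0, \tag{1}
$$

where $Q_0\succeq0$, $b_0\ge0$, and $c_0$, $A_0$ and the number of constraints are arbitrary. Examples include factor-model portfolios with position limits, and control problems with bounded inputs and an $r$-dimensional terminal state. As in [1, 2], the origin is a feasible reference point.

For an instance $\pi$, let $u^*(\pi)\le0$ be its optimal value. Let $u(P,\pi)$ be the optimal value under the additional restriction $x\in\operatorname{range}P$. The relative error of [1] is at most $\varepsilon$ when

$$
u(P,\pi)\le(1-\varepsilon)\,u^*(\pi).
$$

By duality, it will suffice to approximate the separable problems

$$
V(\theta)=\max_{x\in\mathcal X}\ \theta^\top Bx-\varphi(x),\qquad\theta\in\mathbb R^r. \tag{2}
$$

A maximizer is $x_n=\chi_n(\theta^\top B_n)$, where $\chi_n(t)=\operatorname{clip}(t/d_n)$ if $d_n>0$ and $\chi_n(t)=\operatorname{sign}t$ if $d_n=0$.

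### 3.2 Polynomial Mean Estimation

We will write $\theta=\sum_{j=1}^Jp_ja_j$, where the $a_j$ are fixed *anchors* and $p$ is a probability vector. Then $\theta^\top B_n$ is a mean $p^\top z$, with $z_j=a_j^\top B_n$. We need a random estimate of this mean whose distribution depends polynomially on $p$. Averaging $m$ samples gives degree $m$ and error of order $m^{-1/2}$. The following estimate has error of order $m^{-1}$ at nearly the same degree.

Let $m\ge2$, $q=\lceil\log_2m\rceil$ and $\rho=\|z\|_\infty$. If $\rho=0$, the estimate is zero. Otherwise, for $\sigma=\pm1$ define

$$
I_{i\sigma}=\{j:2^{-i-1}\rho<\sigma z_j\le2^{-i}\rho\}\quad(0\le i<q),\qquad I_{q\sigma}=\{j:0<\sigma z_j\le2^{-q}\rho\},
$$

and put $s_{i\sigma}=2^i\rho^{-1}\sum_{j\in I_{i\sigma}}p_j|z_j|\in[0,1]$. Then $p^\top z=\rho\sum_{i,\sigma}\sigma2^{-i}s_{i\sigma}$.

Write $s_{i\sigma}=(1-\cos\vartheta_{i\sigma})/2$ with $\vartheta_{i\sigma}\in[0,\pi]$. Draw independent angles $\zeta_{i\sigma}\in[-\pi,\pi]$ from the Jackson density $\mathcal J(\zeta)\propto(\sin(m\zeta/2)/\sin(\zeta/2))^6$, and set

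$$
\hat s_{i\sigma}=\frac{1-\cos(\vartheta_{i\sigma}+\zeta_{i\sigma})}2,\qquad\hat\mu(z,p)=\rho\sum_{i,\sigma}\sigma2^{-i}\hat s_{i\sigma}. \tag{3}
$$

Lemma A.1 shows that $\mathbb E\,\chi(\hat\mu(z,p))$ is a polynomial in $p$ of degree at most $6m(q+1)$ for every bounded measurable $\chi$.

### 3.3 Projection Generation

Set $m=\lceil C_1\sqrt r/\varepsilon\rceil$. For a value level $v>0$, Algorithm 1 builds a block of columns.

> **Algorithm 1: the block $P(D,v)$.**
> 1. Choose $J=72r^2$ anchors as in Lemma A.2. Their convex hull contains $\{\theta:V(\theta)\le v\}$.
> 2. For each variable $n$, form the embedding $z^{(n)}=(a_j^\top B_n)_{j\le J}$.
> 3. Let row $n$ be the coefficient vector of the polynomial $p\mapsto\mathbb E\,\chi_n(\hat\mu(z^{(n)},p))$.

If $y$ lists the monomials of a probability vector $p$, each coordinate of $P(D,v)y$ is an average of numbers in $[-1,1]$. The box constraints therefore hold exactly. As in [1], every row is obtained by applying one common function to the data of its variable, here $(d_n,z^{(n)})$.

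If $D=0$, the projection is $P(0,1)$. If $D\succ0$ has condition number $\kappa$ and least entry $d_{\min}$, we concatenate $P(0,1)$, $D^{-1}B^\top$, and the blocks $P(D,2^id_{\min})$ for $0\le i\le\lceil\log_2(N\kappa/\varepsilon)\rceil$.

## 4 Theoretical Analysis

**Assumption 4.1.** Either $D=0$, in which case we set $\Lambda=1$, or $D\succ0$ has condition number $\kappa$, in which case $\Lambda=\log_2(2N\kappa)$.

Nothing is assumed about $B$, or about a distribution of instances. The main result is proved in Appendix A.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, for every $B$ and $\varepsilon\in(0,1)$, the projection of Section 3.3 has*

$$
K\le\Lambda\exp\!\Big(C\,\frac{\sqrt r}{\varepsilon}\,\log(2r)\,\log\frac{2r}{\varepsilon}\Big)
$$

*columns. For every $x\in\mathcal X$ there is $x'\in\mathcal X\cap\operatorname{range}P$ with*

$$
Bx'=(1-\varepsilon)Bx,\qquad\varphi(x')\le(1-\varepsilon)\varphi(x). \tag{4}
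$$

*In particular, $P$ has relative error at most $\varepsilon$ on every QP in $\Pi(B,D)$.*

The lower bound needs only variation in the linear cost. For $s\in(0,1]$ and $\theta$ uniform on $\{\pm1\}^r$, let $\pi_\theta\in\Pi(B,D)$ be the problem

$$
\min_{x\in\mathcal X}\ \varphi(x)-s\,\theta^\top Bx. \tag{5}
$$

We call $\mathbb E\,u(P,\pi_\theta)/\mathbb E\,u^*(\pi_\theta)$ the *fraction retained* by $P$. The next two results are proved in Appendix B.

**Theorem 4.3 (Lower bound).** *Let $s,\delta\in(0,1]$, $\gamma=s\delta/10$, and $1/\gamma\le R\le\sqrt r$. For every $N$ there is $B\in\{\pm r^{-1/2}\}^{r\times N}$ such that, for both $D=0$ and $D=I$, every projection with*

$$
K\le\min\Big\{\frac14\Big(\frac r{R^2}\Big)^{\gamma R},\ \frac{Ne^{-R^2}}{2r}\Big\} \tag{6}
$$

*retains a fraction at most $\delta$.*

Let $K^*(r,\varepsilon)$ be the least $K$ such that, for all $N$ and $B$, some projection with $K$ columns has relative error at most $\varepsilon$ throughout $\Pi(B,0)$.

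**Corollary 4.4.**

*i) For each fixed $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all large $r$,*

$$
c_\varepsilon\sqrt r\ \le\ \log K^*(r,\varepsilon)\ \le\ C_\varepsilon\sqrt r\,\log^2r.
$$

*The same bounds hold for the worst $B$ when $D=I$ and $N=2^r$.*

*ii) As $N\to\infty$, there are families (5) with $D=I$ whose solutions have relative mean-square distance $o(1)$ from a subspace of dimension $N^{o(1)}$, while retaining any fixed positive fraction requires $K\ge N^{1-o(1)}$.*

**Implications.** Geometrically, the $(1-\varepsilon)$-multiple of any $r$-dimensional zonotope $B\mathcal X$ is covered by the image of one section of the cube of dimension $\exp(\tilde O(\sqrt r/\varepsilon))$.

The guarantee also composes without loss. Suppose a convex QP has blocks of variables $x_t$, each with its own box and diagonal term. Suppose they interact with each other, and with further variables $w$, only through $B_tx_t$, and that the origin is feasible. Apply (4) to each block and multiply $w$ by $1-\varepsilon$. The relative error is at most $\varepsilon$ for any number of blocks, and the columns for each block depend only on that block's data.

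The subexponential bound depends both on the freedom in $P$ and on the shape of the box. The next two propositions are proved in Appendix C.

**Proposition 4.5 (Restricted projections and other constraints).** *Let $\delta\in(0,1)$.*

*i) In (5), let $s=1$, let $D\in\{0,I\}$, and let the columns of $\sqrt r\,B$ be all $2^r$ sign vectors. Suppose the output must be a convex combination of $K$ fixed feasible points, or $P$ has at most one nonzero entry per row. Then retaining a fraction $\delta$ requires $K\ge\frac12e^{\delta^2r/50}$.*

*ii) If $\mathcal X$ is replaced by the unit $\ell_1$ ball, there is a family of linear costs of rank at most $r$, with $N=\lfloor e^{\delta^2r/16}\rfloor$, for which retaining a fraction $\delta$ requires $K\ge\delta N/2$.*

**Proposition 4.6 (Generated projections).** *Consider the family of Theorem 4.3 with $D=I$.*

*i) The GNN generator of [1] solves every $\pi_\theta$ exactly with $K=1$, using weights independent of $N$ and $r$.*

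*ii) Rewrite $\pi_\theta$ using variables $w_0,\dots,w_L\in\mathbb R^r$, linear cost $-s\theta^\top w_L$, and constraints $w_0=Bx$ and $w_\ell=w_{\ell-1}$, each written as two inequalities. Then every $L$-layer generator of the form in [1], of any width, retains at most $\delta$ whenever (6) holds.*

Part i) and Corollary 4.4 ii) give a separation of $1$ against $N^{1-o(1)}$ between generated and shared projections. It occurs where PCA describes the solutions almost perfectly, so its cause is exact feasibility.

We finally allow arbitrary, instance-dependent Hessians, and assume that the solutions are nearly low-dimensional. The proof is in Appendix D.

**Theorem 4.7 (Arbitrary Hessians).** *Consider a distribution of QPs $\min_{x\in\mathcal X}\frac12x^\top Qx+c^\top x$ with $\|Q\|\le1$, $\mathbb E\|c\|^2\le N$, and optimal solutions $x^*$. Suppose a fixed $U\in\mathbb R^{N\times r}$ has rows of norm at most one, and a random vector $\theta$ satisfies*

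$$
\mathbb E\|\theta\|^2\le r,\qquad\mathbb E\|x^*-U\theta\|^2\le\eta^2N.
$$

*Let $\varepsilon\in(0,\frac12]$ and $S=\sqrt r/\varepsilon$, and let $R\in[1,S]$ satisfy $\Pr(\|U\theta\|_\infty>R)\le\varepsilon^2$. Then there is a projection with*

$$
\log K\le C\,\frac R\varepsilon\log\frac{eS}R,\qquad\mathbb E[u(P,\pi)-u^*(\pi)]\le2(\eta+10\varepsilon)N.
$$

**Implications.** Uncentered PCA always provides such a pair $(U,\theta)$, with $\eta^2N$ equal to its residual. Take $\theta$ to be the normalized principal scores and $U=\mathbb E[x^*\theta^\top]$; Bessel's inequality bounds the rows. The choice $R=S$ is always allowed by Markov's inequality, and gives $\log K=O(\sqrt r/\varepsilon^2)$.

If each coordinate of $U\theta$ has tails at most $2e^{-t^2/2}$, we may take $R=\min\{S,\sqrt{2\log(2N/\varepsilon^2)}\}$. Put $\lambda=\min\{r,\log N\}$. For suitable small constants $\eta,\varepsilon$, large $\lambda$, and $r\le\sqrt N$, the worst-case dimension needed for this guarantee is then

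$$
\log K=\Theta\Big(\min\Big\{\log N,\ \sqrt\lambda\,\log\frac{2r}\lambda\Big\}\Big). \tag{7}
$$

**Comparison with existing work.** The bounds in [1, 2, 4] say that, with enough data, a learned projection performs on new instances as it does on the training set. Theorem 4.3 shows that on some families no amount of data helps a shared projection below the threshold (6). Theorem 4.2 reduces the exponent given by polytope approximation [9, 10] from order $r$ to order $\sqrt r$, up to logarithms. Proposition 4.5 shows that convex combinations and aggregation cannot achieve this.

## 5 Conclusion

For box-constrained QPs that vary through $r$ linear forms, feasible projections of dimension $\exp(\tilde\Theta(\sqrt r))$ are necessary and sufficient for constant relative error. The same square-root exponent relates the feasible projection dimension to the PCA dimension of the solutions. An instance-specific generator can avoid this cost on our hard family when the costs lie within its receptive field.

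The results are asymptotic, and the upper bound is smaller than $N$ only when $N$ is very large compared with $r$. We have not removed the factor $\log^2r$ or found the optimal dependence on $\varepsilon$. It is also open whether Theorem 4.2 extends to well-conditioned non-diagonal $D$.

## Appendix A Proof of Theorem 4.2 and additional discussion

Variables with $B_n=0$ may be fixed at zero, and dependent rows of $B$ may be removed. We therefore assume that $B$ has rank $r$ and no zero column.

### A.1 Accuracy of the estimator

**Lemma A.1.** *Fix $z\in\mathbb R^J$. For every bounded measurable $\chi$, the map $p\mapsto\mathbb E\,\chi(\hat\mu(z,p))$ agrees on the probability simplex with a polynomial of degree at most $6m(q+1)$. Moreover,*

$$
\mathbb E\big(\hat\mu(z,p)-p^\top z\big)^2\le C_0\Big(\frac{\sum_jp_jz_j^2}{m^2}+\frac{\|z\|_\infty^2}{m^4}\Big).
$$

*Proof.* The density $\mathcal J$ is an even trigonometric polynomial of degree less than $3m$. It satisfies $\mathcal J(\zeta)\le Cm\min\{1,(m|\zeta|)^{-6}\}$, so $\mathbb E\zeta^2\le C/m^2$ and $\mathbb E\zeta^4\le C/m^4$ [21, Chapter 7].

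Put $\psi_{i\sigma}=\vartheta_{i\sigma}+\zeta_{i\sigma}$. The quantity $\chi(\hat\mu)$ is a function of these angles that does not depend on $p$, and is even and $2\pi$-periodic in each angle. Its expectation is its integral against $\prod_{i,\sigma}\mathcal J(\psi_{i\sigma}-\vartheta_{i\sigma})$. Expand each factor using

$$
\cos l(\psi-\vartheta)=\cos l\psi\,\cos l\vartheta+\sin l\psi\,\sin l\vartheta.
$$

The sine terms integrate to zero. Also $\cos l\vartheta_{i\sigma}=T_l(1-2s_{i\sigma})$, where $T_l$ is the Chebyshev polynomial. The expectation thus has degree less than $3m$ in each of the $2(q+1)$ quantities $s_{i\sigma}$, which are linear in $p$.

For the error, drop the indices and write

$$
\hat s-s=\tfrac12\big[\cos\vartheta\,(1-\cos\zeta)+\sin\vartheta\sin\zeta\big].
$$

Since $\zeta$ is symmetric and $\sin^2\vartheta=4s(1-s)$,

$$
|\mathbb E\hat s-s|\le C/m^2,\qquad\operatorname{Var}\hat s\le C(s/m^2+1/m^4).
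$$

The bias of $\hat\mu$ is therefore at most $C\rho/m^2$. By independence, its variance is at most

$$
\frac C{m^2}\sum_{i,\sigma}\rho^24^{-i}s_{i\sigma}+\frac{C\rho^2}{m^4}.
$$

For $i<q$ and $j\in I_{i\sigma}$ we have $2^{-i}\rho\le2|z_j|$, so the terms with $i<q$ sum to at most $2\sum_jp_jz_j^2$. Each of the two terms with $i=q$ is at most $\rho^2/m^2$. ∎

### A.2 Construction of the anchors

**Lemma A.2.** *For every $v>0$ there are weights $w_n>0$ and anchors $a_1,\dots,a_J\in\mathbb R^r$, with $J=72r^2$, such that:*

- *(a) $\{\theta:V(\theta)\le v\}\subseteq\operatorname{conv}\{a_1,\dots,a_J\}$;*
- *(b) $\sum_n(a_j^\top B_n)^2/w_n\le36v^2$ for every $j$, and $\sum_n\max_j(a_j^\top B_n)^2/w_n\le36rv^2$;*
- *(c) $\sum_nw_nx_n^2\le r$ for every $x\in\mathcal X$ with $\varphi(x)\le v$.*

*Proof.* **Weights.** Let

$$
\mathcal S=\Big\{s\in[0,1]^N:\sum_nd_ns_n\le2v\Big\},\qquad\mathcal W=\{w\ge0:w^\top s\le r\ \text{ for all }s\in\mathcal S\}.
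$$

Both sets are compact and convex, and both contain a strictly positive vector. Minimize

$$
F(w)=\log\det\sum_nB_nB_n^\top/w_n
$$

over strictly positive $w\in\mathcal W$. The minimum is attained, because $\mathcal W$ is bounded and $F(w)\to\infty$ when some $w_n\to0$. Property (c) holds since $w\in\mathcal W$.

The lemma is invariant under a change of basis in $\mathbb R^r$, so assume $\sum_nB_nB_n^\top/w_n=I$. Put

$$
\xi_n=\|B_n\|/w_n,\qquad\ell_n=\|B_n\|^2/w_n,\qquad t_n=B_n/\|B_n\|.
$$

Then $\sum_n\ell_nt_nt_n^\top=I$ and $\sum_n\ell_n=r$. Since $\partial F/\partial w_n=-\xi_n^2$, first-order optimality gives

$$
\sum_n\xi_n^2w_n'\le\sum_n\xi_n^2w_n=r\qquad\text{for all }w'\in\mathcal W. \tag{8}
$$

It follows that $(\xi_n^2)_n\in\mathcal S$. Otherwise, since $\mathcal S$ is down-closed in the nonnegative orthant, some nonnegative $w'$ would strictly separate this vector from $\mathcal S$. Scaling $w'$ so that $\max_{s\in\mathcal S}w'^\top s=r$ would contradict (8).

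Hence every choice of signs $(\pm\xi_n)_n$ lies in $\mathcal X$ and has $\varphi\le v$. Using these points in (2), we find that $V(\theta)\le v$ implies

$$
\sum_n\ell_n|\theta^\top t_n|=\sum_n\xi_n|\theta^\top B_n|\le2v. \tag{9}
$$

**Anchors.** Draw $J_0=36r^2$ independent vectors $\tau_j$, each equal to $t_n$ with probability $\ell_n/r$. Define

$$
\Sigma=\frac r{J_0}\sum_j\tau_j\tau_j^\top,\qquad\Delta=\sup_{\|\theta\|\le1}\Big(\frac r{J_0}\sum_j|\theta^\top\tau_j|-\sum_n\ell_n|\theta^\top t_n|\Big)\ge0.
$$

A second-moment calculation gives $\mathbb E\|\Sigma-I\|_{\mathrm F}\le r/\sqrt{J_0}=1/6$. Symmetrization and the contraction inequality [22], with independent signs $\epsilon_j$, give

$$
\mathbb E\Delta\le\frac{2r}{J_0}\,\mathbb E\Big\|\sum_j\epsilon_j\tau_j\Big\|\le\frac13.
$$

Fix a sample with $\|\Sigma-I\|_{\mathrm F}+\Delta\le1/2$. Take as anchors the vectors $\pm3v\,\Sigma^{-1}\tau_j$. They have norm at most $6v$, which gives both parts of (b).

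If $\theta$ satisfies (9), then $\|\theta\|^2=\sum_n\ell_n(\theta^\top t_n)^2\le2v\|\theta\|$, so $\|\theta\|\le2v$. In the identity

$$
\theta=\sum_j\frac r{J_0}(\theta^\top\tau_j)\,\Sigma^{-1}\tau_j,
$$

the absolute values of the coefficients therefore sum to at most $2v+2v\Delta\le3v$. This proves (a). ∎

### A.3 One value level

**Lemma A.3.** *Let $C_1$ be sufficiently large. Whenever $V(\theta)\le v$, there is $x\in\mathcal X\cap\operatorname{range}P(D,v)$ with*

$$
\theta^\top Bx-\varphi(x)\ge V(\theta)-\varepsilon v/2.
$$

*Proof.* By (a), write $\theta=\sum_jp_ja_j$. Put

$$
H_n=\theta^\top B_n=p^\top z^{(n)},\qquad e_n=\hat\mu(z^{(n)},p)-H_n,\qquad x_n=\mathbb E\,\chi_n(H_n+e_n).
$$

By construction, $x\in\mathcal X\cap\operatorname{range}P(D,v)$. Let $Z=(r\sum_ne_n^2/w_n)^{1/2}$. Lemma A.1 and (b) give

$$
\mathbb EZ^2\le36C_0\,rv^2\Big(\frac1{m^2}+\frac r{m^4}\Big)\le\Big(\frac{\varepsilon v}{10}\Big)^2 \tag{10}
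$$

when $C_1$ is large enough.

Define $g_n(t)=H_nt-d_nt^2/2$ and $h_n(e)=\max_{|t|\le1}(et-d_nt^2/2)$. Then $h_n(e)\ge\frac12\min\{|e|,e^2/d_n\}$, where the second term is omitted if $d_n=0$. Since $\chi_n(H_n+e)$ maximizes $g_n(t)+et$ on $[-1,1]$,

$$
\begin{aligned}
g_n(\chi_n(H_n))-g_n(\chi_n(H_n+e))&\le e\,\big(\chi_n(H_n+e)-\chi_n(H_n)\big)\\
&\le\min\{2|e|,e^2/d_n\}\le4h_n(e).
\end{aligned}
$$

Each $g_n$ is concave, so Jensen's inequality yields

$$
V(\theta)-\big(\theta^\top Bx-\varphi(x)\big)\le4\,\mathbb E\sum_nh_n(e_n). \tag{11}
$$

To bound the sum, take any $\tilde x\in\mathcal X$ and put $\alpha=\max\{1,\sqrt{\varphi(\tilde x)/v}\}$. Apply (c) to $\tilde x/\alpha$ and use Cauchy–Schwarz:

$$
e^\top\tilde x\le\alpha Z\le Z+\varphi(\tilde x)+\frac{Z^2}{4v}.
$$

Maximizing $e^\top\tilde x-\varphi(\tilde x)$ gives $\sum_nh_n(e_n)\le Z+Z^2/(4v)$. By (10), the right side of (11) is at most $0.4\,\varepsilon v+0.01\,\varepsilon^2v<\varepsilon v/2$. ∎

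### A.4 Proof of Theorem 4.2

By Lemma A.1, each block has at most $(J+1)^{6m(q+1)}$ columns. There is one block if $D=0$, and there are $O(\log(2N\kappa/\varepsilon))$ otherwise. This gives the stated bound on $K$.

Let $V_P$ be the maximum in (2) restricted to $\operatorname{range}P$. We claim that

$$
V_P(\theta)\ge(1-\varepsilon)V(\theta)\qquad\text{for all }\theta. \tag{12}
$$

If $D=0$, both functions are positively homogeneous. Lemma A.3 with $V(\theta)=v=1$ then proves (12), with the better factor $1-\varepsilon/2$. If $D\succ0$, there are three cases.

- If $V(\theta)\le d_{\min}/2$, then $h_n(\theta^\top B_n)\le d_n/2$, and so $|\theta^\top B_n|\le d_n$, for all $n$. The maximizer is $D^{-1}B^\top\theta$, which lies in $\operatorname{range}P$.
- If $V(\theta)\ge\operatorname{tr}D/\varepsilon$, the block $P(0,1)$ gives value at least $(1-\varepsilon/2)\|B^\top\theta\|_1-\operatorname{tr}D/2$. Since $\|B^\top\theta\|_1\ge V(\theta)$, this is at least $(1-\varepsilon)V(\theta)$.
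- Otherwise, one of the levels $v=2^id_{\min}$ satisfies $v/2<V(\theta)\le v$, and Lemma A.3 applies.

Now define

$$
\Phi(z)=\min\{\varphi(x'):x'\in\mathcal X\cap\operatorname{range}P,\ Bx'=z\},
$$

with value $+\infty$ if the set is empty. By compactness, $\Phi$ is a closed proper convex function. Its conjugate is $V_P$. Biconjugation and (12) give, for $x\in\mathcal X$,

$$
\Phi\big((1-\varepsilon)Bx\big)\le(1-\varepsilon)\sup_\theta\big(\theta^\top Bx-V(\theta)\big)\le(1-\varepsilon)\varphi(x).
$$

This is (4). Apply it to an optimal solution $x$ of (1). The point $x'$ is feasible because $A_0Bx'\le(1-\varepsilon)b_0\le b_0$. Its objective is at most $(1-\varepsilon)u^*(\pi)$ because $Q_0\succeq0$. ∎

### A.5 Discussion about the box

Symmetric boxes reduce to $\mathcal X$ by rescaling. The proof also covers any box between $[-1,1]^N$ and $[-\omega,\omega]^N$. Define $V$ and $\chi_n$ using that box, and keep $\mathcal S$ and $h_n$ unchanged. The right side of (11) is then multiplied by $\omega$. It suffices to multiply $m$ by $\omega$ and to extend the levels up to $\omega^2\operatorname{tr}D/\varepsilon$.

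Some such condition is necessary for a relative guarantee. Consider $[0,1]^N$ with $D=0$, and let the $B_n\in\mathbb R^3$ lie on distinct extreme rays of a circular cone. For each $n$ there are $\theta$ and $\tau\in(0,1)$ with $\theta^\top B_n=\tau$ and $\theta^\top B_{n'}\le-1$ for $n'\ne n$. A feasible point with half the optimal value has $x_n\ge1/2>\sum_{n'\ne n}x_{n'}$. These $N$ points form a strictly diagonally dominant matrix, so $K\ge N$.

## Appendix B Proofs of Theorem 4.3 and Corollary 4.4

### B.1 Proof of Theorem 4.3

Put $m=\lfloor\gamma R\rfloor\ge1$ and $\rho=R/\sqrt r\le1$. Bernstein's inequality [21] states that $|f'(0)|\le(m/\rho)\max_{[-\rho,\rho]}|f|$ for polynomials of degree at most $m$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\rho,\rho]$, of total variation at most $m/\rho$, with $\int f\,d\nu=f'(0)$ for all such $f$.

For $t\in\{\pm1\}^r$ define

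$$
\Psi_t(\theta)=\frac1{\sqrt r}\int\prod_{i=1}^r(1+\tau t_i\theta_i)\,d\nu(\tau),\qquad Y_t(\theta)=\Psi_t(\theta)-\frac{t^\top\theta}{\sqrt r}.
$$

The product is nonnegative and has mean one over $\theta$. Hence $\mathbb E_\theta|\Psi_t|\le m/R\le\gamma$. Expanding it gives

$$
Y_t(\theta)=\sum_{I\subseteq[r],\ |I|>m}\alpha_{|I|}\prod_{i\in I}t_i\theta_i,\qquad|\alpha_j|\le\gamma\rho^j.
$$

View $Y_t$ as a vector in the $2^r$-dimensional space $L^2(\{\pm1\}^r)$, with the uniform probability measure. Then $\|Y_t\|^2\le\gamma^2(1+\rho^2)^r\le\gamma^2e^{R^2}$. For uniform $t$, the operator $\mathbb E_t[Y_t\otimes Y_t]$ is diagonal in the Walsh basis. Its norm is at most $\gamma^2\rho^{2(m+1)}\le\gamma^2(R^2/r)^{\gamma R}$.

We use the matrix Chernoff bound [23, Theorem 5.1.1]: independent positive semidefinite $d\times d$ matrices $W_n$ of norm at most $\beta$ satisfy

$$
\mathbb E\Big\|\sum_nW_n\Big\|\le(e-1)\Big\|\sum_n\mathbb EW_n\Big\|+\beta\log d.
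$$

It gives sign vectors $t_1,\dots,t_N$ for which $G=N^{-1}\sum_nY_{t_n}\otimes Y_{t_n}$ satisfies

$$
\|G\|\le\gamma^2\big[2(R^2/r)^{\gamma R}+re^{R^2}/N\big].
$$

Under (6), this is at most $\gamma^2/K$. Set $B_n=t_n/\sqrt r$ and $H_n(\theta)=\theta^\top B_n$.

Let $x(\theta)=Py(\theta)$ solve the projected problem. The coordinate functions $x_n(\cdot)$ are bounded by one, and lie in the span of the $K$ coordinate functions of $y(\cdot)$. Let $E$ be the orthogonal projector onto that span. By Cauchy–Schwarz,

$$
\Big|\frac1N\sum_n\langle x_n,Y_{t_n}\rangle\Big|\le\Big(\frac1N\sum_n\|EY_{t_n}\|^2\Big)^{1/2}=\sqrt{\operatorname{tr}(EG)}\le\gamma.
$$

Also $|\langle x_n,\Psi_{t_n}\rangle|\le\gamma$ for every $n$. Since $H_n=\Psi_{t_n}-Y_{t_n}$ and $\varphi\ge0$,

$$
-\mathbb E\,u(P,\pi_\theta)\le s\sum_n\langle x_n,H_n\rangle\le2\gamma sN=\delta s^2N/5.
$$

On the other hand, the point $x_n=s\operatorname{sign}H_n$ is feasible. The sharp Khinchine inequality $\mathbb E|H_n|\ge1/\sqrt2$ [24] gives

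$$
-\mathbb E\,u^*(\pi_\theta)\ge s^2N\big(1/\sqrt2-1/2\big)\ge s^2N/5. \tag{13}
$$

Dividing the two bounds proves the theorem. ∎

### B.2 Proof of Corollary 4.4

For i), take $s=1$, $\delta=(1-\varepsilon)/2$, $R=\sqrt r/2$ and $N=2^r$. For large $r$, the right side of (6) is $2^{\gamma\sqrt r-2}$. A projection with relative error at most $\varepsilon$ retains more than $\delta$, so it must have more columns than this. The upper bound is Theorem 4.2, where $\Lambda=r+1$ when $D=I$ and $N=2^r$.

For ii), take

$$
R=(\log N)^{1/3},\qquad r=\big\lceil\exp((\log N)^{4/5})\big\rceil,\qquad s=\delta=(\log N)^{-1/20}.
$$

The first term in (6) eventually exceeds $N$, and the second is $N^{1-o(1)}$. The solution is $x^*=\operatorname{clip}(sB^\top\theta)$. Since $|t-\operatorname{clip}t|\le|t|^3$ and $\mathbb EH_n^6\le15$,

$$
\mathbb E\|x^*-sB^\top\theta\|^2\le15s^6N,\qquad\mathbb E\|sB^\top\theta\|^2=s^2N. \tag{14}
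$$

The relative distance of the solutions from $\operatorname{range}B^\top$ therefore tends to zero. ∎

## Appendix C Proofs of Propositions 4.5 and 4.6

**Proposition 4.5 i).** We show in both cases that the output satisfies

$$
\mathbb E\,\theta^\top Bx\le N\sqrt{2\log(2K)/r}. \tag{15}
$$

Comparison with (13) then proves the claim.

Here $BB^\top=(N/r)I$, so $\|Bx^{(j)}\|\le N/\sqrt r$ for every fixed $x^{(j)}\in\mathcal X$. The sub-Gaussian maximal inequality bounds $\mathbb E\max_{j\le K}|\theta^\top Bx^{(j)}|$ by the right side of (15). This handles convex combinations.

In the second case, discard zero columns and scale each column $P_j$ to have maximum norm one. Feasibility forces $|y_j|\le1$, so $\mathbb E\,\theta^\top Bx\le\sum_j\|BP_j\|$. Enlarge the disjoint supports to a partition into sets $I_j$ of sizes $N_j$. For a unit vector $a$ and $\tau>0$, Jensen's inequality gives

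$$
\frac1{N_j}\sum_{n\in I_j}\sqrt r\,|a^\top B_n|\le\frac1\tau\log\Big(\frac N{N_j}\cdot2e^{\tau^2/2}\Big).
$$

Optimizing $\tau$ yields $\|BP_j\|\le N_j\sqrt{2\log(2N/N_j)/r}$. Summing, and applying Jensen's inequality with weights $N_j/N$, gives (15).

**Proposition 4.5 ii).** Hoeffding's inequality and a union bound give unit vectors $B_1,\dots,B_N$ with pairwise inner products at most $\delta/2$ in absolute value. Choose $j$ uniformly and minimize $-B_j^\top Bx$ over the $\ell_1$ ball. The optimal value is $-1$, and a projected solution $x^{(j)}$ retains at most $|x^{(j)}_j|+\delta/2$.

Change the signs of these solutions so that the matrix with columns $x^{(j)}$ has a nonnegative diagonal. It has rank at most $K$. Its columns have $\ell_1$ norm at most one, so its eigenvalues have modulus at most one. Its trace is thus at most $K$, and the fraction retained is at most $K/N+\delta/2$. ∎

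**Proposition 4.6.** For i), the solution is $x_n^*=\operatorname{clip}(-c_n)$, where $c=-sB^\top\theta$. Initialize node $n$ with $(c_n,-c_n)$, use identity self-weights, and set all message weights to zero. The ReLU layers preserve the positive and negative parts of $c_n$. The output network can compute the piecewise linear function $\operatorname{clip}(-c_n)$ exactly, so its single column spans $x^*$.

For ii), the weighted graph does not depend on $\theta$. Only the initial embeddings of the nodes of $w_L$ do, and these are at distance $2(L+1)$ from the nodes of $x$. The output rows belonging to $x$ are therefore independent of $\theta$. Orthogonalizing the columns leaves their span unchanged. Hence the $x$-part of the recovered solution lies in a fixed subspace of dimension at most $K$, and Theorem 4.3 applies. ∎

## Appendix D Proof of Theorem 4.7 and of (7)

Let $\mathcal T=\{\theta:\|\theta\|\le S,\ \|U\theta\|_\infty\le R\}$, so that $\Pr(\theta\notin\mathcal T)\le2\varepsilon^2$. Choose an $\varepsilon$-net of $\mathcal T$ and an $(\varepsilon/S)$-net of the unit ball, each with at most $(3S/\varepsilon)^r$ points. Round $\theta\in\mathcal T$ and each row $U_n$ to net points $\bar\theta$ and $\bar U_n$. Then

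$$
|\bar U_n^\top\bar\theta-U_n^\top\theta|\le2\varepsilon,\qquad|\bar U_n^\top\bar\theta|\le2R.
$$

By Jackson's theorem [21], there is a polynomial $f(t)=\sum_{j\le m}f_jt^j$, with $1\le m\le CR/\varepsilon$, such that $|f(t)-\operatorname{clip}(2Rt)|\le\varepsilon$ on $[-1,1]$. In particular $|f|\le2$ there. Bernstein's growth bound gives $|f|\le2(1+\sqrt2)^m$ on the complex unit circle. Parseval's identity then gives $\sum_jf_j^2\le4(1+\sqrt2)^{2m}$.

Define the tensor features

$$
\alpha(\bar U_n)=\big(f_j\bar U_n^{\otimes j}\big)_{j\le m},\qquad\beta(\bar\theta)=\big((\bar\theta/2R)^{\otimes j}\big)_{j\le m}.
$$

Their inner product is $f(\bar U_n^\top\bar\theta/2R)$, and the product of their norms is at most $\Gamma=2(4S/R)^m$. The Johnson–Lindenstrauss lemma, applied to the two finite sets of features, gives a linear map $W$ into $\mathbb R^K$ that preserves all these inner products to within $\varepsilon$, with

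$$
K\le C\,\Gamma^2\varepsilon^{-2}\,r\log(3S/\varepsilon).
$$

Since $R\log(eS/R)\ge\log(eS)$ for $1\le R\le S$, this is the claimed bound on $\log K$.

Let row $n$ of $P$ be $W\alpha(\bar U_n)$. For $\theta\in\mathcal T$, the vector $PW\beta(\bar\theta)$ is within $4\varepsilon$ of $\operatorname{clip}(U\theta)$ in every coordinate. Dividing it by $1+4\varepsilon$ gives a feasible $x$ within $8\varepsilon$. For $\theta\notin\mathcal T$, take $x=0$. Clipping does not increase the distance to $x^*\in\mathcal X$, so

$$
\big(\mathbb E\|x-x^*\|^2\big)^{1/2}\le(\eta+8\varepsilon+\sqrt2\,\varepsilon)\sqrt N.
$$

The objective gap is at most $(\sqrt N+\|c\|)\|x-x^*\|$. Cauchy–Schwarz completes the proof of the theorem.

The upper bound in (7) follows from the stated choice of $R$, or from $P=I$. For the lower bound, use Theorem 4.3 with $D=I$, $\delta=1/2$, and its parameter $R$ set to $\sqrt\lambda/2$. By (14), this family meets the hypotheses with $U=sB^\top$ and $\eta=4s^3$, and the coordinates of $U\theta$ have the required tails. Fix $s$ and then $\varepsilon$ so small that $2(4s^3+10\varepsilon)<s^2/10$. By (13), any projection meeting the guarantee of Theorem 4.7 retains more than one half. Therefore

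$$
K>\min\Big\{\tfrac14(4r/\lambda)^{\gamma\sqrt\lambda/2},\ \frac{N^{3/4}}{2r}\Big\},
$$

which proves (7) for $r\le\sqrt N$ and large $\lambda$. ∎
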